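# Gauss-Seidel Method with Oblique Direction between Random and Cyclic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Gauss-Seidel method with oblique direction never draws either of the two columns it used last. If it forbade the last $n-1$ of its $n$ columns, it would become the cyclic method. This paper studies the rules in between, which leave $s$ columns to choose from. Let $\kappa$ be the squared scaled condition number of the column-normalized matrix. For $s\ge2$ and every matrix, the mean-square error is proved to decay with time constant $O(n^3/s^2+n\kappa/s)$. The bound holds with or without the oblique direction, and also for blocks of columns. When $n$ and $\kappa/n$ exceed an absolute constant, it is the exact worst-case order over block matrices, whereas the order for $s=1$ is $n^2\kappa$. For single columns, full column rank and $s$ below a small multiple of $n$, the worst slowdown relative to randomized coordinate descent is of exact order $(n/s)^2$. Whether single columns can attain the term $n\kappa/s$ is left open.

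**Key words:** linear least-squares problem, oblique direction, coordinate descent, tabu length, card shuffling, worst-case rate.

## 1 Introduction

Let $A=[A_1,\dots,A_n]$ be a real matrix, where each $A_i$ is a nonzero column or, more generally, a block of columns. We are concerned with the least-squares problem

$$\min_x\|Ax-b\|^2. \tag{1}$$

The coordinate descent (CD) method minimizes over one coordinate $i_k$ at step $k$. The Gauss-Seidel method with oblique direction (GSO) of Wang, Li, Bao and Lv [1] minimizes over $i_k$ and $i_{k-1}$ together. Its randomized version (RGSO) draws each index uniformly, excluding the last two.

Thus GSO and RGSO belong to one family: *draw uniformly among the indices not used in the last $\ell$ steps*. We call $\ell$ the tabu length and write $s=n-\ell$ for the number of admissible indices. RGSO has $\ell=2$, and $\ell=n-1$ forces a cyclic order. The two ends behave very differently. On a $3000\times150$ problem in [1], RGSO takes 2466 steps and GSO takes 260799. How does the rate depend on the tabu length?

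Both ends are well studied for CD. Leventhal and Lewis [2] showed that randomized coordinate descent (RCD) reduces the error by a constant factor in $O(\kappa)$ steps, with $\kappa$ as in (4) below. Sun and Ye [3] showed that cyclic CD can need order $n^2\kappa$ steps. Drawing a fresh permutation for each sweep is studied in [4, 5, 6, 7]. Excluding equations that are known to be satisfied is studied in [8].

These works do not cover a long tabu list. Successive sweeps are then strongly dependent. Moreover, the error can be orthogonal to every admissible column, so there is no one-step contraction. General bounds for Markov chain coordinate descent [9] contain a mixing time as a factor. Here the chain is the card shuffle that moves one of the bottom $s$ cards to the top, and for $s\ge2$ its mixing time is of order $(n^3/s^2)\log n$; see [10, 11, 12].

We prove that, for $s\ge 2$, the time constant of both CD and GSO is

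$$O\!\left(\frac{n^3}{s^2}+\frac ns\,\kappa\right). \tag{2}$$

The time scale $n^3/s^2$ of the shuffle enters additively, and $\kappa$ is multiplied only by $n/s$. In particular, tossing a coin between the two least recently used indices lowers the worst-case coefficient of $\kappa$ from order $n^2$ to $O(n)$.

Two constructions show that (2) is the exact worst-case order over block matrices when $n$ and $\kappa/n$ exceed an absolute constant. The first term is attained by equicorrelated single columns, for $s$ up to a small multiple of $n$. The construction for the second term uses blocks.

Several ideas are borrowed. Conditioning moments on the state of a chain is standard for Markov jump systems [13]. Comparing runs that differ by a swap of indices is in the spirit of algorithmic stability [14]. Bounding a norm by the dissipation over a time interval is familiar from hypocoercivity [15]. Equicorrelated matrices are the example of [3], and the use of a complex one-card eigenvalue follows [10, 12]. The main new steps are Lemmas 2 and 4 and the construction in Theorem 3.

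Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $R(A)$ for the range of $A$, $r$ for its rank, $e_i$ for a coordinate vector and $\mathbf 1$ for the vector of ones.

Section 2 puts the methods in projection form. Section 3 proves (2) and the lower bounds. Section 4 compares one of the formulas with the experiments in [1], and Section 5 concludes.

## 2 Coordinate Descent and the Oblique Direction

Let $\tilde x$ solve (1), and put

$$H=R(A),\qquad z^{(k)}=A(x^{(k)}-\tilde x)\in H .$$

The excess residual is $\delta(x^{(k)})=\|Ax^{(k)}-b\|^2-\|A\tilde x-b\|^2=\|z^{(k)}\|^2$.

For a set $W$ of indices, let $P_W$ be the orthogonal projection of $H$ onto $\sum_{i\in W}R(A_i)$, and write $P_i=P_{\{i\}}$. Exact minimization over the coordinates in $W_k$ gives

$$z^{(k)}=(I-P_{W_k})z^{(k-1)}. \tag{3}$$

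CD has $W_k=\{i_k\}$. GSO starts with a CD step and then minimizes along

$$e_{i_k}-\frac{\langle A_{i_k},A_{i_{k-1}}\rangle}{\|A_{i_{k-1}}\|^2}\,e_{i_{k-1}} .$$

Since $z^{(k-1)}\perp A_{i_{k-1}}$, this is (3) with $W_k=\{i_k,i_{k-1}\}$. We work in exact arithmetic and set the skipping threshold of [1] to zero. For blocks, (3) is the definition. We write $w=1$ for CD and $w=2$ for GSO.

Define $\kappa=\kappa(A)$ by

$$\frac1\kappa=\lambda_{\min}\Big(\frac1n\sum_{i=1}^nP_i\Big)\quad\text{on }H. \tag{4}$$

For unit columns, $\kappa=\|A\|_F^2\|A^\dagger\|_2^2$. If $A$ has full column rank, taking the trace gives $\kappa\ge n$.

The *time constant* $\tau$ of a method on $A$ is defined by

$$e^{-1/\tau}=\sup_{x^{(0)}}\ \limsup_{k\to\infty}\big(E\,\delta(x^{(k)})\big)^{1/k}.$$

**Remark 1.** RCD with uniform sampling has $(\kappa-1)/2\le\tau\le\kappa$. Indeed, each step multiplies $E\|z^{(k)}\|^2$ by at most $1-1/\kappa$, while $Ez^{(k)}=(1-1/\kappa)^kz^{(0)}$ for a suitable $z^{(0)}$. So for $\kappa\ge2$, the ratio $\tau/\kappa$ measures the slowdown of a method relative to RCD.

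**Remark 2.** In any cyclic order, both methods have $\tau\le n^2\kappa$. For each $i$ there is $1\le j\le n$ with $P_iz^{(k+j)}=0$. By the Cauchy-Schwarz inequality,

$$\|P_iz^{(k)}\|^2\le\|z^{(k)}-z^{(k+j)}\|^2\le n\big(\|z^{(k)}\|^2-\|z^{(k+n)}\|^2\big).$$

Averaging over $i$ gives $\|z^{(k+n)}\|^2\le(1-\frac1{n\kappa})\|z^{(k)}\|^2$.

## 3 The Methods with a Tabu List

### 3.1 The algorithm and its conditional moments

> **Algorithm 1** (CD or GSO with tabu length $\ell$)
>
> **Require:** $A$, $b$, $x^{(0)}$, $w\in\{1,2\}$, and $\ell$ with $w\le\ell\le n-1$.
>
> For $k=1,2,\dots$
>
> 1. Draw $i_k$ uniformly among the indices not drawn in the previous $\min(\ell,k-1)$ steps.
> 2. Put $W_k=\{i_k\}$ if $w=1$ or $k=1$, and $W_k=\{i_k,i_{k-1}\}$ otherwise.
> 3. Obtain $x^{(k)}$ from $x^{(k-1)}$ by minimizing (1) over the coordinates in $W_k$.

For $w=\ell=2$ this is RGSO. For $\ell=n-1$ it is the cyclic method after one random relabelling, which Remark 2 covers. Until Section 3.3 we assume $s=n-\ell\ge2$.

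First and second moments can be treated together. Take either

- (a) $\mathcal H=H$, $p_W=P_W$ and $Z_k=z^{(k)}$; or
- (b) $\mathcal H=H\otimes H$, $p_W=I-(I-P_W)\otimes(I-P_W)$ and $Z_k=z^{(k)}\otimes z^{(k)}$.

In both cases the $p_W$ are orthogonal projections, $p_i\preceq p_W$ for $i\in W$, and $Z_k=(I-p_{W_k})Z_{k-1}$. Let $B=\frac1n\sum_ip_i$, and let $\bar p$ be the average of $p_W$ over all sets of size $w$. Then

$$\bar p\succeq B\succeq\kappa^{-1}I,$$

where in case (b) we use $p_i\succeq P_i\otimes I$.

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be a uniformly random arrangement of the indices. Positions $1,\dots,\ell$ represent the tabu list, most recent first. Let $L$ be the space of $\mathcal H$-valued functions of $\sigma$, with $\|f\|^2=E\|f(\sigma)\|^2$ and mean $\bar f=Ef(\sigma)$. We identify $\mathcal H$ with the constant functions. The following operators act on $L$:

- $(Uf)(\sigma)=f(\sigma_2,\dots,\sigma_n,\sigma_1)$;
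- $S_{aa'}$ swaps the entries of the argument in positions $a$ and $a'$;
- $\Pi$ averages over all permutations of the positions $\ell+1,\dots,n$;
- $(pf)(\sigma)=p_{\{\sigma_1,\sigma_w\}}f(\sigma)$.

The first two are unitary. The last two are commuting orthogonal projections.

**Lemma 1.** *Let $X_k=(i_k,\dots,i_{k-\ell+1})$ and $f_t(\sigma)=E[Z_{\ell+t}\mid X_{\ell+t}=(\sigma_1,\dots,\sigma_\ell)]$. Then*

$$\Pi f_0=f_0,\qquad f_t=(I-p)\Pi Uf_{t-1}\quad(t\ge1). \tag{5}$$

*Proof.* Any $\ell+1$ consecutive indices are distinct, and by symmetry they are uniformly distributed among such tuples. So, given $X_k=(\sigma_1,\dots,\sigma_\ell)$ with $k>\ell$, we have $X_{k-1}=(\sigma_2,\dots,\sigma_\ell,j)$ with $j$ uniform in $\{\sigma_{\ell+1},\dots,\sigma_n\}$. Given $X_{k-1}$, the index $i_k$ is independent of $Z_{k-1}$. Taking conditional expectations in $Z_k=(I-p_{W_k})Z_{k-1}$ gives (5). ∎

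Call any sequence satisfying (5) an *orbit*. For an orbit and an integer $N\ge4n$, put

$$d_t=Uf_{t-1}-f_t,\qquad\eta_t=\|d_t\|,\qquad\Lambda^2=\sum_{t=1}^N\eta_t^2 .$$

The operator $(I-p)\Pi$ is an orthogonal projection that annihilates $d_t$. Hence

$$\eta_t^2=\|f_{t-1}\|^2-\|f_t\|^2,\qquad\Lambda\le\|f_0\|, \tag{6}$$

$$\langle Y,d_t\rangle=\langle pY,d_t\rangle\quad\text{whenever }\Pi Y=Y. \tag{7}$$

### 3.2 Convergence

The first lemma shows that an orbit with little dissipation is insensitive to swaps. While an index waits in the tabu list, its sensitivity grows by only $4\eta_t/s$ per step.

**Lemma 2.** *Every orbit satisfies*

$$\sum_{t=n}^N\|f_t-\bar f_t\|^2\le\frac{36n^3}{s^2}\Lambda^2,\qquad\sum_{t=n}^N\|\bar p^{1/2}f_t\|^2\le\Big(\frac{24n}s\Big)^2\Lambda^2. \tag{8}$$

*Proof.* For $1\le a\le\ell$, let $D_t(a)=\|(I-S_{an})f_t\|$, and set $D_t(0)=0$. Since $\Pi f_t=f_t$, position $n$ may be replaced here by any position greater than $\ell$.

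Put $g=Uf_{t-1}=f_t+d_t$. This function depends only on $\sigma_2,\dots,\sigma_{\ell+1}$, and

$$\|(I-S_{aa'})g\|=D_{t-1}(a-1)\qquad(1\le a\le\ell,\ \ \ell+2\le a'\le n). \tag{9}$$

Because $s\ge2$, we may take $a'=n$. This gives

$$D_t(a)\le D_{t-1}(a-1)+2\eta_t. \tag{10}$$

For $w<a\le\ell$ there is a better bound. The swap $S_{an}$ then commutes with $p$. Conjugating it by the permutations averaged in $\Pi$ gives

$$D_t(a)\le\|(I-S_{an})\Pi g\|\le\frac1s\sum_{a'>\ell}\|(I-S_{aa'})g\| .$$

All terms except $a'=\ell+1$ are given by (9). For that term, let $S=S_{\ell+1,n}$. We have $S_{a,\ell+1}=SS_{an}S$ and $Sg-g=Sd_t-d_t$, so

$$\|(I-S_{a,\ell+1})g\|=\|(I-S_{an})Sg\|\le D_{t-1}(a-1)+4\eta_t .$$

Therefore

$$D_t(a)\le D_{t-1}(a-1)+\frac4s\eta_t\qquad(w<a\le\ell). \tag{11}$$

Iterate, using (10) at positions up to $w$ and (11) at the others. For $t\ge n$ we get $D_t(a)\le\sum_{j=1}^a\gamma_j\eta_{t-a+j}$, where $\gamma_j=2$ for $j\le w$ and $\gamma_j=4/s$ otherwise. These coefficients sum to at most $4+4\ell/s=4n/s$. Minkowski's inequality gives $\sum_{t=n}^ND_t(a)^2\le(4n/s)^2\Lambda^2$.

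Every swap is a product of at most three swaps involving position $n$. So, for all $a,a'$,

$$\sum_{t=n}^N\|(I-S_{aa'})f_t\|^2\le(12n/s)^2\Lambda^2. \tag{12}$$

The walk that swaps two independent uniform positions has spectral gap $2/n$ [16]. Applied to each coordinate of $\mathcal H$, this says

$$\|f-\bar f\|^2\le\frac n4\cdot\frac1{n^2}\sum_{a,a'}\|(I-S_{aa'})f\|^2 .$$

With (12), this proves the first bound in (8).

For the second, note that $\|\bar p^{1/2}f_t\|^2$ is the average of $E\|p_{\sigma(J)}f_t(\sigma)\|^2$ over the sets $J$ of $w$ positions. Each such term equals $\|pR_Jf_t\|^2$, where $R_J$ is a product of at most two swaps. Since $pf_t=0$, the term is at most $\|(R_J-I)f_t\|^2$. Now apply (12). ∎

The second bound in (8) already gives $\tau=O(n+n^2\kappa/s^2)$. To replace $(n/s)^2$ by $n/s$, we use a discrete form of Agmon's inequality.

**Lemma 3.** *Let $y_0,\dots,y_q$ lie in a Euclidean space, and let $G$ be positive definite. Then*

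$$\max_{a,a'}\|y_a-y_{a'}\|^2\le16\Big(\sum_{a=0}^q\|G^{1/2}y_a\|^2\Big)^{1/2}\Big(\sum_{a=1}^q\|G^{-1/2}(y_a-y_{a-1})\|^2\Big)^{1/2}.$$

*Proof.* In dimension one, $G$ cancels. Let $y_*$ be a term of least modulus, so that $|y_a-y_*|\le2|y_a|$. Telescoping the squares $(y_a-y_*)^2$ gives

$$\max_a(y_a-y_*)^2\le2\sum_a|y_a-y_{a-1}|\,(|y_a|+|y_{a-1}|)\le4\Big(\sum_ay_a^2\Big)^{1/2}\Big(\sum_a(y_a-y_{a-1})^2\Big)^{1/2}.$$

This proves the scalar case. In general, apply it to each coordinate in an eigenbasis of $G$, sum, and use the Cauchy-Schwarz inequality. ∎

**Lemma 4.** *For every orbit and every $N\ge4n$, there are $t\le N$ and $\mu\in\mathcal H$ such that*

$$\frac{s^2}{n^3}\|f_t-\mu\|^2+\frac sn\langle\mu,B\mu\rangle\le\frac CN\|f_0\|^2. \tag{13}$$

*Proof.* Let $\mathcal K$ be the space of functions $y:\{1,\dots,n\}\to\mathcal H$ with mean zero, normed by $\|y\|^2=\frac1n\sum_i\|y(i)\|^2$. Define contractions $G_a:L\to\mathcal K$ by

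$$(G_af)(i)=E[f\mid\sigma_a=i]-\bar f .$$

They satisfy $\sum_aG_a=0$ and $G_aU=G_{a-1}$ for $a\ge2$. The adjoint of $G_a$ maps $y$ to the function $y(\sigma_a)$.

*Step 1: two Bessel-type inequalities.* For $y_1,\dots,y_n\in\mathcal K$, expanding the square gives

$$\Big\|\sum_ay_a(\sigma_a)\Big\|^2=\frac n{n-1}\sum_a\|y_a\|^2-\frac1{n-1}\Big\|\sum_ay_a\Big\|^2\le2\sum_a\|y_a\|^2. \tag{14}$$

By duality,

$$\sum_a\|\bar p^{1/2}G_af\|^2\le2\|\bar p^{1/2}f\|^2. \tag{15}$$

Next let $Y=\sum_{w<a\le\ell}y_a(\sigma_a)$. Split this sum as $Y_1+Y_2$, with at most $n/2$ positions in each part. Given the entries in the positions of $Y_j$, the set $\{\sigma_1,\sigma_w\}$ is a uniform $w$-subset of at least $n/2$ remaining indices. Its conditional probabilities are thus at most 6 times the unconditional ones. Hence $\|pY_j\|^2\le6\|\bar p^{1/2}Y_j\|^2$, and (14) gives

$$\|pY\|^2\le24\sum_a\|\bar p^{1/2}y_a\|^2 .$$

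By (7), $\sum_a\langle y_a,G_ad_t\rangle=\langle pY,d_t\rangle$. Duality now gives

$$\sum_{w<a\le\ell}\|\bar p^{-1/2}G_ad_t\|^2\le24\eta_t^2. \tag{16}$$

*Step 2: following one index through the list.* For $n\le t\le N-n$, consider the vectors $y_a=G_af_{t+a-1}$, $1\le a\le\ell$, and put $\omega_t=\max_a\|y_a-y_1\|$. Their differences are $y_a-y_{a-1}=-G_ad_{t+a-1}$. In particular, $\|y_w-y_1\|\le\eta_{t+1}$. Lemma 3 applied to $y_w,\dots,y_\ell$ gives

$$\omega_t^2\le2\eta_{t+1}^2+32\Big(\sum_{a\le\ell}\|\bar p^{1/2}G_af_{t+a-1}\|^2\Big)^{1/2}\Big(\sum_{w<a\le\ell}\|\bar p^{-1/2}G_ad_{t+a-1}\|^2\Big)^{1/2}.$$

Sum over $t$ and use the Cauchy-Schwarz inequality. Each pair of a position and a time in $[n,N]$ occurs at most once. So (15), (16) and (8) give

$$\sum_{t=n}^{N-n}\omega_t^2\le C\,\frac ns\,\Lambda^2. \tag{17}$$

*Step 3: the vector $\mu$.* Let $j(a)=a-1$ for $a\le\ell$, and $j(a)=0$ for $a>\ell$. For $2n\le t\le N-n$, put

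$$\mu_t=\frac1n\sum_{a=1}^n\bar f_{t-j(a)},\qquad u_t=\frac1n\sum_{a=1}^nG_1f_{t-j(a)} .$$

For $t'\ge1$ we have $p_{\sigma_1}f_{t'}(\sigma)=0$, and so $p_i(G_1f_{t'})(i)=-p_i\bar f_{t'}$. It follows that $p_iu_t(i)=-p_i\mu_t$. Therefore $\langle\mu_t,B\mu_t\rangle\le\|u_t\|^2$.

Since $\sum_aG_a=0$, we can write

$$u_t=\frac1n\sum_a\big(G_1f_{t-j(a)}-G_af_t\big).$$

A term with $a\le\ell$ has norm at most $\omega_{t-a+1}$. A term with $a>\ell$ equals $G_1(I-S_{1a})f_t$, and has norm at most $2\eta_t$ by (10). Minkowski's inequality and (17) give

$$\sum_{t=2n}^{N-n}\langle\mu_t,B\mu_t\rangle\le C\,\frac ns\,\Lambda^2. \tag{18}$$

*Step 4: the distance from $f_t$ to $\mu_t$.* Taking $Y$ constant in (7) gives $\|\bar p^{-1/2}(\bar f_t-\bar f_{t-1})\|\le\eta_t$. The vector $\mu_t$ is a convex combination of $\bar f_{t-\ell+1},\dots,\bar f_t$. By Lemma 3 and Jensen's inequality,

$$\|\bar f_t-\mu_t\|^2\le16\Big(\sum_{j=0}^{\ell-1}\|\bar p^{1/2}f_{t-j}\|^2\Big)^{1/2}\Big(\sum_{j=0}^{\ell-1}\eta_{t-j}^2\Big)^{1/2}.$$

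By (8), the sum of these terms over $2n\le t\le N-n$ is at most $C\ell(n/s)\Lambda^2\le C(n^3/s^2)\Lambda^2$. Combining this with the first bound in (8) gives

$$\sum_{t=2n}^{N-n}\|f_t-\mu_t\|^2\le C\,\frac{n^3}{s^2}\,\Lambda^2. \tag{19}$$

The sums in (18) and (19) have at least $N/4$ terms, and $\Lambda\le\|f_0\|$. Hence some $t$ satisfies (13) with $\mu=\mu_t$. ∎

**Theorem 1.** *Let $A$ consist of $n$ columns or blocks, and let $w\le\ell\le n-2$. Put $s=n-\ell$ and*

$$\Theta=\frac{n^3}{s^2}+\frac ns\kappa .$$

*For all $b$, $x^{(0)}$ and $k$, Algorithm 1 satisfies*

$$E\,\delta(x^{(k)})\le8\sqrt r\,e^{-ck/\Theta}\,\delta(x^{(0)}).$$

*In particular, $\tau\le C\Theta$.*

*Proof.* Use case (b). With $t$ and $\mu$ from Lemma 4,

$$\|f_N\|^2\le\|f_t\|^2\le2\|f_t-\mu\|^2+2\kappa\langle\mu,B\mu\rangle\le\frac{C\Theta}N\|f_0\|^2 .$$

Since $\Theta\ge n$, we can choose $N\asymp\Theta$ with $N\ge4n$ so that $\|f_N\|\le e^{-1}\|f_0\|$ for every orbit. A time shift of an orbit is an orbit, so $\|f_t\|\le e^{1-t/N}\|f_0\|$ for all $t$.

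For the orbit of Lemma 1, $\|f_0\|\le\delta(x^{(0)})$ and

$$E\,\delta(x^{(\ell+t)})=\operatorname{tr}\bar f_t\le\sqrt r\,\|f_t\| .$$

As $\ell\le N$ and $e^2<8$, the claim follows for $k\ge\ell$. For $k<\ell$ it holds because $\delta(x^{(k)})$ is nonincreasing. ∎

**Remark 3.** Every choice of distinct initial indices $i_1,\dots,i_\ell$ has positive probability. So the bound on $\tau$ also holds when these indices are prescribed. The random start is used only for the prefactor $8\sqrt r$.

### 3.3 Sharpness

In this subsection $s=1$ is allowed unless stated otherwise. We first treat the term $n^3/s^2$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le s\le c_0n$ and $0<h\le1$. Let $A$ have single columns with $A^TA=I+h^{-1}\mathbf 1\mathbf 1^T$. Then $\kappa=n(1+1/h)$, and*

$$\tau\ge\Big(1-C\frac sn\Big)\frac{n^3}{4\pi^2\nu}\ge\frac{n^3}{8\pi^2\nu},\qquad\nu=s(s-1)+(h+w)(h+w-1). \tag{20}$$

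*Proof.* The normalized Gram matrix has least eigenvalue $h/(1+h)$, which gives $\kappa$.

Up to isometry, we may work in $\mathbb R^{n+1}$ with squared norm $hz_0^2+\sum_{i=1}^nz_i^2$, where $A_i$ represents the functional $z_i-z_0$. Then $H$ is the orthogonal complement of the constant vectors. Step (3) replaces $z_0$ and the entries in $W_k$ by their weighted mean. We let this averaging act on all complex vectors.

Condition on $i_k=k$ for $k\le\ell$. Put $q=h+w$, $y_k=Ez_0^{(k)}$ and $\xi_k=Ez_{i_k}^{(k-1)}$. Then

$$qy_k=(q-1)y_{k-1}+\xi_k\quad(k\ge2),\qquad s\xi_{k+1}=(s-1)\xi_k+y_{k-\ell+w-1}\quad(k>\ell).$$

The first equation is the averaging step. For the second, note that $s\xi_k$ is the expected sum of the entries admissible at step $k$. After that step, $i_k$ leaves the admissible set and $i_{k-\ell}$ enters it. The entering entry was last changed at step $k-\ell+w-1$, when it was set equal to $z_0$.

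Suppose that $\lambda\ne1$ solves

$$\lambda^{\ell-w}\,\big(1+s(\lambda-1)\big)\big(1+q(\lambda-1)\big)=1. \tag{21}$$

Start from $z_0=z_1=\lambda$ and $z_j=(1+q(\lambda-1))\lambda^{\min(j-1,\ell)}$ for $j\ge2$. By induction, $y_k=\lambda^k$ for all $k\ge1$.

Subtracting a constant vector moves the initial vector into the complexification of $H$ and does not change $y_{k+1}-y_k$. After this subtraction,

$$E\|z^{(k)}\|^2\ge E\|z^{(k+1)}-z^{(k)}\|^2\ge h|\lambda-1|^2|\lambda|^{2k}.$$

The conditioning event has positive probability. Taking the real or the imaginary part of the initial vector therefore gives $e^{-1/\tau}\ge|\lambda|^2$.

It remains to locate a root of (21). For $u\ge1$, the function $L_u(\zeta)=\log(1+u(e^\zeta-1))$ has

$$L_u(0)=0,\qquad L_u'(0)=u,\qquad L_u''(\zeta)=-\frac{u(u-1)e^\zeta}{(1+u(e^\zeta-1))^2}.$$

Let $c_0$ be small. On the disc $|\zeta|\le8/n$, it follows that

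$$(\ell-w)\zeta+L_s(\zeta)+L_q(\zeta)=(n+h)\zeta-\frac\nu2\zeta^2\big(1+O(s/n)\big).$$

The last term is $O(s^2/n^2)$. By Rouché's theorem, the left side equals $2\pi\mathrm i$ at some $\zeta$ within $1/n$ of $2\pi\mathrm i/(n+h)$. This point satisfies $\zeta=\frac{2\pi\mathrm i}{n+h}(1+O(s^2/n^2))$. Substituting once more gives

$$\operatorname{Re}\zeta=-\frac{2\pi^2\nu}{n^3}\big(1+O(s/n)\big).$$

Then $\lambda=e^\zeta$ solves (21), and (20) follows. ∎

**Remark 4.** For $s=w=1$ we have $\nu=h(1+h)$, and (20) recovers the order $n^2\kappa$ found in [3]. For $s\ge2$ we have $\nu\ge2$, so this mode does not become arbitrarily slow as $\kappa$ grows. The term $n\kappa/s$ requires a different construction.

**Theorem 3.** *There is an absolute constant $C_1\ge1$ with the following property. If $n\ge8$, $2\le s\le n-w$ and $M\ge C_1n^2/s$, then some matrix with $n$ blocks has $\kappa\le34M$ and $\tau\ge c\,nM/s$.*

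*Proof. Step 1: the matrix.* Consider vectors $z=(v,\alpha,\beta)$, with $v\in\mathbb R$, $\alpha\in\mathbb R^n$, and one entry $\beta_{ij}=\beta_{ji}$ for each pair $i\ne j$. Give them the norm

$$\|z\|^2=Mv^2+\sum_i\alpha_i^2+\frac1s\sum_{i<j}\beta_{ij}^2 .$$

Let $H$ be the subspace on which $\sum_{i<j}\beta_{ij}=0$. Choose the block $A_j$ so that its range is the orthogonal complement in $H$ of

$$\{z\in H:\ \alpha_j=v,\ \ \beta_{ij}=\alpha_i\text{ for all }i\ne j\}. \tag{22}$$

Put $Q_j(z)=(\alpha_j-v)^2+\frac1s\sum_{i\ne j}(\beta_{ij}-\alpha_i)^2$. For $z\in H$ and $|W|\le2$,

$$Q_j(z)\le2\|P_jz\|^2,\qquad\|P_Wz\|^2\le C\sum_{j\in W}Q_j(z). \tag{23}$$

The first bound holds because $Q_j(z)=Q_j(P_jz)$ and $Q_j\le2\|\cdot\|^2$.

For the second, we move $z$ into the subspaces (22) with $j\in W$. Replace $\alpha_j$ by $v$ for $j\in W$. Then replace each $\beta_{ij}$ with $j\in W$ by the new $\alpha_i$. The squared norm of this change is at most $C\sum_{j\in W}Q_j(z)$. Finally, restore the zero sum by shifting the untouched entries of $\beta$ equally. For $n\ge8$ these outnumber the changed entries of $\beta$, so the squared change at most doubles.

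To bound $\kappa$, put $\Sigma_1=\sum_j(\alpha_j-v)^2$ and $\Sigma_2=\frac1s\sum_{i\ne j}(\beta_{ij}-\alpha_i)^2$, the latter over ordered pairs. Let $\bar\alpha$ be the mean of $\alpha$. The zero sum and the symmetry of $\beta$ give, respectively,

$$n(n-1)\bar\alpha^2\le s\Sigma_2,\qquad\sum_{i<j}(\alpha_i-\alpha_j)^2\le2s\Sigma_2 .$$

Hence $n\sum_i\alpha_i^2\le4s\Sigma_2$. It follows that $\frac1s\sum_{i<j}\beta_{ij}^2\le5\Sigma_2$ and $nv^2\le2\Sigma_1+8\Sigma_2$. With $B=\frac1n\sum_jP_j$, we obtain

$$nv^2+\|(0,\alpha,\beta)\|^2\le17(\Sigma_1+\Sigma_2)\le34n\langle z,Bz\rangle. \tag{24}$$

So the blocks span $H$. Since $M\ge n$, we also have $\kappa\le34M$.

*Step 2: an almost conserved quantity.* Work in case (a). We construct $F\in L$ with $\Pi F=F$. Its $v$-entry will be a constant $v_0\ge c$, its other entries will have modulus at most 1, and every orbit will satisfy

$$|\langle f_t-f_{t-1},F\rangle|\le C\sqrt{s/n}\ \eta_t. \tag{25}$$

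If $s>n/2$, take $F=(1,0,0)$. Then (25) follows from (7) and (23).

Now let $s\le n/2$. Define the *age* $a_i$ of an index to be its position in the tabu list, or $\ell+1$ if it is admissible. Put

$$g(x)=v_0-\frac{x(n+s-x)}{n^2},$$

and let $F$ have the entries

$$v=v_0,\qquad\alpha_i=g(a_i),\qquad\beta_{ij}=g(|a_i-a_j|).$$

Choose $v_0$ so that the $\beta_{ij}$ sum to zero. This choice does not depend on $\sigma$. Counting only pairs inside the tabu list gives $v_0\ge n^{-4}\sum_{x=1}^{\ell-1}x(\ell-x)^2\ge c$. Also $|g|\le1$ and $|g'|\le2/n$ on $[0,\ell+1]$. The indices $\sigma_1$ and $\sigma_w$ have age at most 2, so (23) gives $\|pF\|^2\le C/(ns)$.

Put $y_a=g(a+1)-g(a)$ for $a\le\ell$, and $y_{\ell+1}=2\ell/n^2$. All these numbers have modulus at most $2/n$. We compute the expected change of $F$ in one step, given the present ages, from the identity

$$n^2\big(g(x)-g(x')\big)=(x-x')(x+x'-\ell-2s).$$

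| entry | present ages | expected change |
|---|---|---|
| $\alpha_i$ | $a_i=a\le\ell$ | $y_a$ |
| $\alpha_i$ | $a_i=\ell+1$ | $\frac1s\big(g(1)-g(\ell+1)\big)=(1-\frac1s)y_{\ell+1}$ |
| $\beta_{ij}$ | $a_i,a_j\le\ell$ | $0$ |
| $\beta_{ij}$ | $a_i=a\le\ell$, $a_j=\ell+1$ | $\frac1sg(a)+(1-\frac1s)g(\ell-a)-g(\ell+1-a)=-y_a$ |
| $\beta_{ij}$ | $a_i=a_j=\ell+1$ | $\frac2s\big(g(\ell)-g(0)\big)=-2y_{\ell+1}$ |

If the next index is $j$, let $Y'$ have the entries $\alpha_i=y_{a_i}$ and $\beta_{ij}=-sy_{a_i}$ for $i\ne j$, and zeros elsewhere. The table says that the expected change of $F$ is the conditional expectation of $Y'$. Since $F$ takes values in $H$, the same holds for the orthogonal projection $Y$ of $Y'$ onto $H$.

For $z\in H$ we have $\langle z,Y\rangle=\sum_{i\ne j}y_{a_i}(\alpha_i-\beta_{ij})$, which vanishes on (22). Thus $Y\in R(A_j)$. Moreover, $\|Y\|^2\le(1+s)\,n\,(2/n)^2\le8s/n$.

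Regard $Y$ as an element of $L$, with present list $(\sigma_2,\dots,\sigma_{\ell+1})$ and next index $\sigma_1$. Then $UF$ and $F$ are the values before and after the step. The function $Uf_{t-1}$ depends only on the present list, and $f_t(\sigma)\perp R(A_{\sigma_1})$. Hence

$$\langle Uf_{t-1},F-UF\rangle=\langle Uf_{t-1},Y\rangle=\langle d_t,Y\rangle .$$

Using (7), we get $\langle f_t-f_{t-1},F\rangle=\langle d_t,Y-pF\rangle$. This proves (25).

*Step 3: an invariant cone.* Let $\hat F=F/\|F\|$, and let $\hat v$ be the constant unit vector $(M^{-1/2},0,0)$. We have $\|F\|\ge c\sqrt M$, while the $(\alpha,\beta)$-part of $F$ has squared norm at most $2n^2/s$. So $\|\hat F-\hat v\|\le C/\sqrt{C_1}$.

Put $N=\lfloor c_1nM/s\rfloor$. By (25) and (6), we can fix $c_1>0$ so small that every orbit satisfies

$$|\langle f_t-f_0,\hat F\rangle|\le\tfrac18\|f_0\|\qquad(t\le N). \tag{26}$$

Now choose $C_1$ large. Then $N\ge\frac12c_1C_1n^3/s^2\ge4n$. By Lemma 4 and (24), there is $t\le N$ such that the squared distance from $f_t$ to the line $\mathbb R\hat v$ is at most

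$$\frac CN\Big(\frac{n^3}{s^2}+\frac{n^2}s\Big)\|f_0\|^2\le\frac C{c_1C_1}\|f_0\|^2 .$$

For large $C_1$, the distance from $f_t$ to $\mathbb R\hat F$ is therefore at most $\frac18\|f_0\|$. With (26), this gives

$$\|f_N\|\le\|f_t\|\le|\langle f_0,\hat F\rangle|+\tfrac14\|f_0\| .$$

Suppose that $\|f_0\|\le2\langle f_0,\hat F\rangle$. Then

$$\langle f_N,\hat F\rangle\ge\tfrac34\langle f_0,\hat F\rangle,\qquad\|f_N\|\le\tfrac32\langle f_0,\hat F\rangle\le2\langle f_N,\hat F\rangle .$$

So the supposition is reproduced every $N$ steps.

Finally, start Algorithm 1 from $z^{(0)}=\hat v$. By (23), $\|P_W\hat v\|\le C/\sqrt M$ for $|W|\le2$. The squared step lengths sum to at most 1, so $\langle z^{(\ell)},\hat v\rangle\ge1-C\sqrt{\ell/M}$. For large $C_1$, the orbit of Lemma 1 thus has $\|f_0\|\le1$ and $\langle f_0,\hat F\rangle\ge\frac12$. Therefore

$$E\|z^{(\ell+jN)}\|^2\ge\|f_{jN}\|^2\ge\tfrac14\big(\tfrac34\big)^{2j}\qquad(j\ge0).$$

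This gives $\tau\ge N\ge c\,nM/s$. ∎

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $w\in\{1,2\}$, $n\ge C_0$, $K\ge C_0n$ and $1\le s\le n-w$. Over all matrices with $n$ blocks and $\kappa\le K$, the time constant of Algorithm 1 satisfies*

$$\sup\tau\asymp\begin{cases}n^2K,&s=1,\\[4pt]\dfrac{n^3}{s^2}+\dfrac{nK}s,&s\ge2.\end{cases}$$

*Proof.* The upper bounds are Remark 2 and Theorem 1.

Let $s\ge2$. If $K\ge34C_1n^2/s$, the second term dominates, and we apply Theorem 3 with $M=K/34$. Otherwise the first term dominates up to a constant, and $s\le34C_1n/C_0\le c_0n$ for large $C_0$. Then Theorem 2 with $h=1$ gives $\kappa=2n\le K$ and $\tau\ge cn^3/s^2$.

Let $s=1$, and put $h=n/(K-n)$. For $w=1$, Theorem 2 gives $\kappa=K$ and $\tau\ge cn^2K$.

For $w=2$, take $\lfloor n/2\rfloor$ columns with Gram matrix $I+h^{-1}\mathbf 1\mathbf 1^T$. Complete them to $n$ columns by orthonormal columns orthogonal to their span. Again $\kappa=K$. With positive probability, the correlated columns occur in their natural order and no two are adjacent in the cycle. On their span, each GSO sweep then acts as a CD sweep. The proof of Theorem 2 with $w=1$ gives $\tau\ge cn^3/h\ge cn^2K$. ∎

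**Remark 5.** Let $A$ have single columns and full column rank. Then $\kappa\ge n$, so Theorem 1 and Remark 2 give $\tau\le C(n/s)^2\kappa$ for every $s$. Theorem 2 with $h=1$ attains this order for $s\le c_0n$. In that range, the worst slowdown relative to RCD is of exact order $(n/s)^2$. Forbidding any fixed proportion of the columns, less than one, costs at most a constant factor.

**Remark 6.** The matrix in Theorem 3 has blocks and is rank deficient. For single columns with $2\le s\le c_0n$, Theorem 2 shows that (2) is sharp over the class $\kappa\le K$ when $2n\le K\le n^2/s$. For $K\gg n^2/s$, we do not know whether single columns can attain $nK/s$.

## 4 Comparison with Published Experiments

No new computations are reported here. Formula (20) can, however, be compared with the tables of [1]. The comparison is heuristic, since (20) describes one mode of an exactly equicorrelated matrix.

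The matrices in [1] have independent entries, uniform on an interval $[\theta,1]$. As the number of rows grows, their rescaled Gram matrices approach $I+h^{-1}\mathbf 1\mathbf 1^T$, with

$$h=\frac{(1-\theta)^2}{3(1+\theta)^2}.$$

For $s=1$, the values of $\nu$ predict that CD needs $1+2/h$ times as many steps as GSO. The counts below are for consistent $3000\times50$ systems, from Tables 1 and 10 of [1].

| $\theta$ | CD steps | GSO steps | observed ratio | $1+2/h$ |
|---|---|---|---|---|
| 0 | 74335 | 10915 | 6.8 | 7.0 |
| 0.15 | 141636 | 12201 | 11.6 | 12.0 |
| 0.30 | 273589 | 12979 | 21.1 | 21.7 |

The dependence on $n$ also agrees. With 3000 rows, $\theta=0$ and $n=50,100,150$, Tables 1–3 of [1] report 10915, 80120 and 260799 steps for GSO. This is close to the cubic growth in (20). The RGSO counts are 789, 1486 and 2466, close to the linear growth of (2) when $s=n-2$ and $\kappa\asymp n$.

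## 5 Conclusion

GSO and RGSO are the two ends of a family of methods indexed by the tabu length. When $s\ge2$ indices remain admissible, both CD and GSO have time constant $O(n^3/s^2+n\kappa/s)$ on every matrix. For block matrices with $n$ and $\kappa/n$ large, this is the exact worst-case order, against $n^2\kappa$ for the cyclic rule. One random bit per step therefore removes a factor of order $n$ from the worst-case coefficient of $\kappa$. Whether it removes more for single columns remains open.
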